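# The Restricted Isometry Constant of Quasi-Equiangular Frames: A Sharp Second-Order Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Equiangular Frames (QEFs) relax Equiangular Tight Frames (ETFs) by allowing an error $\varepsilon$ in every correlation. Shi, Zhang and Wang modeled these errors as independent variables of variance $\sigma^2$. For sparsity $k$ up to the clique size, they confined the Restricted Isometry Constant (RIC) to an interval whose length is of order $\varepsilon k\log(N/k)$. We determine the RIC in this model up to $o(\sigma\sqrt{k\log N})$, for every sign pattern, when $k\gg(\mu/\sigma)^2\log N$ and $\mu$ is the unperturbed coherence. The answer is a deterministic variational formula. It yields an explicit bound for perturbed ETFs whose leading constant is optimal. We also prove the formula for random QEFs that exist as vectors in $\mathbb R^n$.

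## I. Introduction

ETFs have the smallest possible coherence $\mu_E$, which makes them natural candidates for Compressive Sensing. Their RIC equals $(k-1)\mu_E$ as long as the associated graph has a clique of size $k$ [2]. Since real ETFs exist only in special dimensions, Shi, Zhang and Wang [1] introduced QEFs and asked how far random errors move the RIC from this value. Their main theorem bounds the increase by a quantity of order $\varepsilon k\log(eN/k)$.

Two other lines of work bear on this question. The standard net argument, as in [3], reduces the bound to $C\varepsilon\sqrt{k\log(eN/k)}$. It ignores the frame and gives no matching lower bound. Sharp constants are known for the largest average submatrix of pure noise [4], [5], [6]. The closest result is due to El Cheairi and Gamarnik [6]: for $k=N^a$ with $0<a<1$, the largest sum of a principal $k\times k$ submatrix, divided by $k$, is $(2+o(1))\sigma\sqrt{k\log(N/k)}$. This corresponds to the sign pattern in which every set is a clique, and in that case their error terms are smaller than ours. In a frame, only cliques and near-cliques compete, and these form an irregular family.

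In this paper we find the second-order term for an arbitrary sign pattern. To our knowledge, no such formula was known. The proof borrows correlation rounding from [7], [8] and a randomized Lindeberg replacement from [6]. Our functional $\Gamma$ is a ground-state energy of the kind that occurs in Derrida's generalized random energy model and its nonhierarchical version [9].

Section II describes the model and states the results. Section III proves the main theorem, and Section IV treats frames in $\mathbb R^n$ and gives an example.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $A_\Lambda$ for a principal submatrix. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line.

## II. QEFs and Their Restricted Isometry Constants

### A. Definition and random model

**Definition 1** ([1])**.** Let $\mu_E=\sqrt{(N-n)/(n(N-1))}$. A frame $\phi_1,\dots,\phi_N$ in $\mathbb R^n$ is a QEF with parameter $\varepsilon$ if $\big|\|\phi_i\|_2^2-1\big|\le\varepsilon$ for all $i$, and $\big||\langle\phi_i,\phi_j\rangle|-\mu_E\big|\le\varepsilon$ for all $i\ne j$.

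A *sign pattern* is a symmetric $N\times N$ matrix $S$ with zero diagonal and entries $\pm1$ elsewhere. We assume $N\ge3$. A *clique* is a set on which all off-diagonal entries of $S$ equal $-1$, and $\omega$ is the largest size of a clique. The Gram matrix is modeled as $I+\mu S+F$, so that the RIC is

$$\delta_k=\max_{|\Lambda|=k}\|\mu S_\Lambda+F_\Lambda\|.\tag{1}$$

Here $F$ is symmetric, its entries on and above the diagonal are independent, and

$$\mathbb EF_{ij}=0,\qquad \mathbb EF_{ij}^2=\sigma^2>0,\qquad |F_{ij}|\le\varepsilon\le\mu.\tag{2}$$

The model of [1] has $\mu=\mu_E$ and identically distributed errors. For large $k\le\omega$ and small $\varepsilon/\mu$, Theorem 1 of [1] states that, with probability at least $1-e^{-t}$,

$$\frac{\sigma^2}{\mu}-O\Big(\frac{\log k}{\sqrt k}\Big)\le\delta_k-(k-1)\mu\le k\,\mathbb E|F_{12}|+K\Big(\frac\varepsilon3+\sqrt{\frac{\varepsilon^2}9+\frac{2k\operatorname{Var}|F_{12}|}K}\Big),\tag{3}$$

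where $K=\log k+k\log(eN/k)+t$.

### B. The Restricted Isometry Constant

Let $\mathcal P_k$ be the set of probability vectors $p$ on $\{1,\dots,N\}$ with all $p_i\le1/k$. Call a quadruple $(a,b,c,d)$ *frustrated* if $S_{ab}S_{bc}S_{cd}S_{da}=-1$. Its four entries are then distinct. Let $\eta(p)$ be the probability that four independent samples from $p$ form a frustrated quadruple.

On the support of $p$, put $h_i=\log(1/(kp_i))\ge0$. Define

$$\Gamma(p)=\inf_{b_i>0}\Big\{\sum_{i,j}p_ip_j\max(b_i,b_j)+\sum_i\frac{p_ih_i}{b_i}\Big\},\tag{4}$$

$$\Delta_k=\sup_{p\in\mathcal P_k}\Big\{\sigma\sqrt k\,\Gamma(p)-\frac{k\mu}2\,\eta(p)\Big\}.\tag{5}$$

The first term in (5) is the gain from searching for favorable noise among supports distributed according to $p$. The second is the loss from using supports that are not cliques.

We use the scales

$$L=\log N,\qquad \rho=\sigma\sqrt{kL},\qquad \theta=\frac\mu\sigma\sqrt{\frac Lk},\qquad \ell=1+\log\frac{1+\|S\|}k,$$

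and the error term

$$\mathcal E=\sigma\sqrt k\,\ell^{1/6}+\theta^{1/4}\rho.$$

For $k\le\omega$ we have $1\le\ell\le1+L$. Hence $\mathcal E=o(\rho)$ whenever $\theta\to0$.

**Theorem 1.** *Let $S$ be any sign pattern and let $F$ satisfy (2). Suppose that $2\le k\le\omega$ and $\theta\le1$. For every $t>0$, with probability at least $1-2e^{-t}$,*

$$\big|\delta_k-(k-1)\mu-\Delta_k\big|\le C(\mathcal E+\varepsilon\sqrt t).$$

**Corollary 1.** *Under the same hypotheses, with probability at least $1-2/N$,*

$$2\sigma\sqrt{k\log\frac\omega k}-C\mathcal E\ \le\ \delta_k-(k-1)\mu\ \le\ 2\sigma\sqrt{k\log\frac{1+\|S\|}k}+C\mathcal E.$$

**Remark 1.** For an ETF, $\|S\|=\max(1,N/n-1)/\mu_E$. Suppose that $\mu=\mu_E$, that $N/n$ and $\mu/\sigma$ are bounded, and that $k\ge L^5$. Then $\mathcal E=O(\sigma\sqrt k\,\ell^{1/6})$, and there are two consequences.

- If $k\mu_E\to0$, the excess $\delta_k-(k-1)\mu_E$ is at most $(2+o(1))\sigma\sqrt{k\log(1/(k\mu_E))}$. Section IV shows that this is attained.
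- If $k\asymp1/\mu_E$, the excess is $O(\sigma\sqrt k)$. This improves (3) by a factor of order $\sqrt k\log N$, and the net bound by a factor of order $\sqrt{\log N}$.

The term $\sigma^2/\mu$ in (3) is at most $\mathcal E$, so it is absorbed in our error.

**Remark 2.** The clique number does not determine the answer. Split $N=km$ indices into $k$ equal groups, with $S_{ij}=1$ within groups and $S_{ij}=-1$ between them. Then $\omega=k$. However, the uniform vector has $\eta\le4/k$, so (9) below gives $\Delta_k\ge2\sigma\sqrt{k\log m}-2\mu$.

**Remark 3.** Some lower bound on $k$ is necessary. If every set is a clique and $F_{ij}=\pm\sigma$, the excess is at most $k\sigma$, while $\Delta_k=2\sigma\sqrt{k\log(N/k)}$. The latter is much larger when $k=o(\log N)$.

The model (2) does not force $I+\mu S+F$ to be positive semidefinite of rank $n$. The next result shows that the same formula governs actual frames.

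**Theorem 2.** *Let $\Phi$ be a real $n\times N$ ETF with $N\ge2n\ge4$ and Gram matrix $I+\mu_ES$. Let $\Xi$ be an $n\times N$ matrix of independent $\mathcal N(0,1/n)$ entries. For $0<\tau\le1/3$, put*

$$\widetilde\Phi=\sqrt{1-\tau^2}\,\Phi+\tau\Xi,\qquad\mu=(1-\tau^2)\mu_E,\qquad\sigma^2=2\tau^2(1-\tau^2)/n.$$

*With probability at least $1-1/N$, the matrix $\widetilde\Phi$ is a QEF with parameter $C\tau\mu_E\sqrt L$. If $2\le k\le\omega$ and $\theta\le1$, its RIC satisfies*

$$\mathbb E\big|\delta_k(\widetilde\Phi)-(k-1)\mu-\Delta_k\big|\le C\mathcal E+C\big(\tau+\sqrt{k\mu_E}\big)\rho.$$

## III. The Proof of Theorem 1

Since $\sigma\le\mu$, the definitions give

$$\mu L=\theta\rho,\qquad\rho\le\theta k\mu,\qquad L/k\le\theta^2.\tag{6}$$

These relations are used throughout.

Let $\mathcal X$ be the set of vectors in $\{0,\pm1\}^N$ with exactly $k$ nonzero entries. For $s=\pm1$ and $x\in\mathcal X$, define

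$$Z_F(s,x)=\frac sk\,x^TFx,\qquad\eta(x)=\eta(|x|/k),\qquad\kappa(s,x)=1-\frac s{k^2}\,x^TSx.$$

An unlabeled maximum runs over these pairs $(s,x)$, of which there are at most $e^{3kL}$. Let $W$ be symmetric, with zero diagonal and independent $\mathcal N(0,\sigma^2)$ entries above it. The usual bound for a Gaussian maximum gives

$$\mathbb E\max Z_W\le C\rho.\tag{7}$$

Put $R(F)=\max_{|\Lambda|=k}\|F_\Lambda\|$. Each $\|F_\Lambda\|$ is at most twice the maximum of $|z^TFz|$ over a $1/4$-net of at most $9^k$ unit vectors. Hoeffding's inequality and a union bound therefore give

$$\mathbb ER(F)^2\le C\mu^2kL.\tag{8}$$

### A. Deterministic estimates

**Lemma 1.** *For $p\in\mathcal P_k$, let $M_{ij}=\sqrt{p_ip_j}\,S_{ij}$, $\lambda=\|M\|$, $\eta=\eta(p)$ and $\zeta=2\eta+4/k$. There is an absolute constant $C_1$ such that*

$$1-\eta/2-C_1(\eta^2+1/k)\le\lambda\le1-\eta/2.$$

*The matrix $M$ is within Frobenius distance $\sqrt\zeta$ of a matrix of rank one. Moreover, there are $s=\pm1$ and $y\in\{\pm1\}^N$ such that*

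$$\sum_{i,j:\ sS_{ij}y_iy_j=-1}p_ip_j\le\zeta.$$

*Proof.* The trace of $M^4$ is the expectation of $S_{ab}S_{bc}S_{cd}S_{da}$ over four independent samples from $p$. This product vanishes with probability at most $4/k$. Hence

$$1-\zeta\le\operatorname{tr}M^4\le1-2\eta,$$

and $\lambda\le(1-2\eta)^{1/4}\le1-\eta/2$.

Since $\|M\|_F\le1$, we have $\lambda^2\ge\operatorname{tr}M^4\ge1-\zeta$. The squares of the remaining eigenvalues thus sum to at most $\zeta$, and so $\lambda^4\ge1-\zeta-\zeta^2$. This gives $\lambda\ge1-\zeta/4-C\zeta^2$, which proves the lower bound.

Let $v$ be a unit eigenvector with eigenvalue $s\lambda$. Then $\|M-s\lambda vv^T\|_F^2\le\zeta$. Choose $y$ with $y_iv_i\ge0$ for all $i$. Every pair with $sS_{ij}y_iy_j=-1$ contributes at least $p_ip_j$ to this squared norm. ∎

Using $\max(b_i,b_j)\ge b_i$ in one direction and a constant vector $b$ in the other, we obtain

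$$2\sum_ip_i\sqrt{h_i}\le\Gamma(p)\le2\Big(\sum_ip_ih_i\Big)^{1/2}\le2\sqrt{\log(N/k)}.\tag{9}$$

The uniform vector on a largest clique has $\eta=0$. Therefore

$$\Delta_k\ge2\sigma\sqrt{k\log(\omega/k)}\ge0.\tag{10}$$

Call $p$ *competitive* if the expression in braces in (5) is nonnegative. The supremum may be restricted to such $p$.

**Lemma 2.** *Every competitive $p$ satisfies $k\mu\,\eta(p)\le4\rho$ and*

$$\Gamma(p)\le2\sqrt{\ell-1}+C(1+\theta^{1/4}\sqrt L).$$

*Proof.* The first claim follows from (9). It implies $\zeta\le C\theta$.

For $u\ge0$, let $T=\{i:p_i>0,\ h_i\ge u\}$ and $w(u)=\sum_{i\in T}p_i$. Then $\|M_T\|\le e^{-u}\|S\|/k\le e^{\ell-1-u}$. By Lemma 1, $M_T$ is within Frobenius distance $\sqrt\zeta$ of a matrix of rank at most one. Consequently

$$w(u)^2-1/k\le\|M_T\|_F^2\le\|M_T\|^2+\zeta.$$

Thus $w(u)\le\min(1,e^{\ell-1-u})+C\sqrt\theta$. Use this for $u\le L$, and use $w(u)\le Ne^{-u}$ for $u>L$. We get

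$$\sum_ip_ih_i=\int_0^\infty w(u)\,du\le\ell+1+C\sqrt\theta L.$$

Now apply (9). ∎

The next lemma replaces eigenvectors by sign vectors.

**Lemma 3.** *For any symmetric $F$, with $R=R(F)$,*

$$\delta_k\le k\mu+\max\Big\{Z_F-(1-\sqrt\theta)\frac{k\mu}2\eta\Big\}+\frac{R^2}{\sqrt\theta\,k\mu},\tag{11}$$

$$\delta_k\ge k\mu+\max\Big\{Z_F-k\mu\Big(\frac\eta2+C_1\eta^2+\sqrt\theta\,\kappa\Big)\Big\}-C_1\mu-\frac{9R^2}{\sqrt\theta\,k\mu}.\tag{12}$$

*Proof.* For unit vectors $u,z$, the matrix $zz^T-uu^T$ has nuclear norm $2\sqrt{1-\langle u,z\rangle^2}$. If both vectors are supported in one $k$-set, it follows that

$$|z^TFz-u^TFu|\le2R\sqrt{1-\langle u,z\rangle^2}.\tag{13}$$

For (11), choose a sign $s$ and a unit vector $z$, supported in a $k$-set $\Lambda$, with $\delta_k=sz^T(\mu S+F)z$. Let $x\in\mathcal X$ have support $\Lambda$ and satisfy $x_iz_i\ge0$. Put $u=x/\sqrt k$ and $\xi=1-\langle u,z\rangle^2$. We have two bounds:

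$$sz^TSz\le\|z\|_1^2=k(1-\xi),\qquad sz^TSz\le k(1-\eta(x)/2),$$

the second by Lemma 1. Average them with weights $\sqrt\theta$ and $1-\sqrt\theta$. Then apply (13) and the inequality $2R\sqrt\xi-\sqrt\theta\,k\mu\xi\le R^2/(\sqrt\theta\,k\mu)$.

For (12), fix $(s,x)$ with support $\Lambda$. Put $u=x/\sqrt k$, $M=S_\Lambda/k$ and $\lambda=\|M\|$. We claim that

$$\delta_k\ge k\mu\lambda+Z_F(s,x)-6R\sqrt\kappa.\tag{14}$$

If $\kappa\ge1/8$, this follows from $\delta_k\ge k\mu\lambda-R$ and $Z_F\le R$.

If $\kappa<1/8$, then $su^TMu>7/8$. Since $\|M\|_F\le1$, the top eigenvalue of $sM$ is $\lambda>7/8$. Let $z$ be a corresponding unit eigenvector. We have $\|sM-uu^T\|_F^2\le2\kappa$, so projecting $\lambda z=sMz$ onto $u^\perp$ gives

$$\sqrt{1-\langle u,z\rangle^2}\le\sqrt{2\kappa}/\lambda\le2\sqrt\kappa.$$

Testing (1) on $z$ and using (13) proves (14).

Finally, apply Lemma 1 and $6R\sqrt\kappa\le\sqrt\theta\,k\mu\kappa+9R^2/(\sqrt\theta\,k\mu)$. ∎

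### B. Passing to Gaussian noise

**Lemma 4.** *If $F$ satisfies (2), then for every deterministic real function $c(s,x)$,*

$$\big|\mathbb E\max(Z_F+c)-\mathbb E\max(Z_W+c)\big|\le C\theta^{1/3}\rho.$$

*Proof.* Deleting the diagonal of $F$ changes $Z_F$ by at most $\mu\le\theta\rho$, so assume that the diagonal is zero. Put $\beta=\theta^{-1/3}\sqrt{kL}/\sigma$, and note that $\beta/k\le1/\mu$. The function

$$f(A)=\beta^{-1}\log\sum_{s,x}e^{\beta(Z_A(s,x)+c(s,x))}$$

differs from $\max(Z_A+c)$ by at most $3kL/\beta=3\theta^{1/3}\rho$.

For a pair $e=\{i,j\}$, let $\pi_e(A)$ be the probability that $x_ix_j\ne0$ under weights proportional to the summands. Direct differentiation and counting give

$$|\partial_e^3f|\le64\beta^2k^{-3}\pi_e,\qquad\sum_e\pi_e=\binom k2.$$

Changing $A_e$ by $a$ changes $\pi_e$ by a factor of at most $\exp(4|a|/\mu)$.

Let $A^t_e$ equal $F_e$ with probability $t$ and $W_e$ otherwise, independently over $e$. Write $A_{e\leftarrow a}$ for $A$ with the entry at $e$ set to $a$. Then

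$$\frac d{dt}\mathbb Ef(A^t)=\sum_e\mathbb E\big[f(A^t_{e\leftarrow F_e})-f(A^t_{e\leftarrow W_e})\big].$$

Expand each term to second order about $A^t_{e\leftarrow0}$. The first two moments agree, and $\mathbb E|a|^3\exp(4|a|/\mu)\le C\mu\sigma^2$ for both $a=F_e$ and $a=W_e$. Each term is therefore bounded in absolute value by

$$C\beta^2k^{-3}\mu\sigma^2\,\mathbb E\pi_e(A^t_{e\leftarrow0}).$$

Independence and Jensen's inequality give $\mathbb E\pi_e(A^t_{e\leftarrow0})\le\exp(4)\,\mathbb E\pi_e(A^t)$. Summing over $e$ bounds the derivative by $C\beta^2\mu\sigma^2/k=C\theta^{1/3}\rho$. Integrate over $0\le t\le1$. ∎

### C. The Gaussian upper bound

We first treat a single vector $p$. For positive weights $b_i$ and a vector $x$ whose support $\Lambda$ lies in the support of $p$, put

$$\Gamma_{p,b}(x)=\frac1{k^2}\sum_{i,j\in\Lambda}\max(b_i,b_j)+\frac1k\sum_{i\in\Lambda}\frac{h_i}{b_i}.$$

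**Lemma 5.** *Suppose that all $b_i\ge b_->0$. Let $Y$ be the maximum of $Z_W(s,x)/(\sigma\sqrt k)-\Gamma_{p,b}(x)$ over $s=\pm1$ and $x\in\mathcal X$ supported in the support of $p$. Then $\mathbb Ee^{kb_-Y}\le2e^{2k}$.*

*Proof.* By symmetry it suffices to prove the bound $e^{2k}$ with $s=1$ fixed. Order the support of $p$ so that $b_1\le b_2\le\cdots$, and allow all vectors $x$ with entries $0,\pm1$ on it. The expression being maximized is at most $\sum_j\xi_j$, where

$$\xi_j=\frac{2x_j}{\sigma k^{3/2}}\sum_{i<j}x_iW_{ij}-|x_j|\Big(\frac{2b_j}{k^2}\sum_{i<j}|x_i|+\frac{h_j}{kb_j}\Big).$$

The Gaussian moment formula shows that $\mathbb Ee^{kb_j\xi_j}$ equals $1$ if $x_j=0$, and equals $e^{-h_j}=kp_j$ otherwise.

For fixed $x_1,\dots,x_j$, let $Y_j$ be the maximum of $\sum_{i>j}\xi_i$ over the remaining coordinates. It involves only entries of $W$ with an index above $j$, so it is independent of $\xi_j$. Hence

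$$\mathbb Ee^{kb_jY_{j-1}}\le(1+2kp_j)\max_{x_j}\mathbb Ee^{kb_jY_j}.$$

The quantity $a^{-1}\log\mathbb Ee^{aY_j}$ is nondecreasing in $a>0$, and $b_j\le b_{j+1}$. Backward induction therefore gives

$$\frac1{kb_j}\log\mathbb Ee^{kb_jY_{j-1}}\le\sum_{i\ge j}\frac{2p_i}{b_i}\le\frac2{b_-}.$$

Take $j=1$ and use the same monotonicity once more. ∎

We now extract a suitable $p$ from the optimal support by revealing a few of its elements.

**Lemma 6.** $\ \mathbb E\max\{Z_W-k\mu\eta/2\}\le\Delta_k+C\sigma\sqrt k+C\theta^{1/4}\rho.$

*Proof.* Let $(s,X)$ be a maximizer. Testing on a fixed clique shows that the expected maximum is nonnegative. By (7),

$$k\mu\,\mathbb E\eta(X)\le C\rho.\tag{15}$$

*Step 1: conditioning.* Given $W$, let $U_1,U_2,\dots$ be independent and uniform on the support of $X$. The sequence is exchangeable, so the conditional entropies $H_j=H(U_{j+1}\mid U_1,\dots,U_j)$ are nonincreasing and lie in $[0,L]$.

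With $J=\lceil\sqrt\theta\,k\rceil$ we have $\sum_{j=0}^{J-1}(H_j-H_{j+3})\le3L$. Fix $j<J$ with $H_j-H_{j+3}\le3L/J$. Write $V=(U_1,\dots,U_j)$ and

$$p^V_i=\mathbb P(U_{j+1}=i\mid V)=\frac1k\,\mathbb P(X_i\ne0\mid V).$$

Then $p^V\in\mathcal P_k$, and its support contains that of $X$ almost surely.

Let $\nu$ be the law of $(V,U_{j+1},\dots,U_{j+4})$. Let $\nu'$ be the law of $V$ followed by four independent samples from $p^V$. By the chain rule, their relative entropy satisfies

$$\iota:=D(\nu\|\nu')=4H_j-\sum_{i=0}^3H_{j+i}\le\frac{9L}{\sqrt\theta\,k}.$$

In particular, $k\mu\iota\le9\sqrt\theta\rho$ and $\iota\le9\theta^{3/2}$.

*Step 2: frustration.* Relative entropy dominates squared Hellinger distance, so $\sqrt{\nu'(A)}\le\sqrt{\nu(A)}+\sqrt\iota$ for every event $A$. Let $A$ be the event that the last four coordinates are frustrated. Then $\nu(A)=\mathbb E\eta(X)$ and $\nu'(A)=\mathbb E\eta(p^V)$. With (15), this gives

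$$k\mu\,\mathbb E\eta(p^V)\le k\mu\,\mathbb E\eta(X)+C\theta^{1/4}\rho.\tag{16}$$

*Step 3: noise.* Put $b_-=1+\theta^{1/4}\sqrt L$ and $b_+=\theta^{-1/4}\sqrt L$. For each value of $V$, choose $b$ within $1$ of the infimum defining $\Gamma(p^V)$, and set $b_i^V=b_-+\min(b_i,b_+)$. This change increases the expression in (4) by at most $b_-+L/b_+\le2b_-$.

There are at most $N^j$ values $v$ of $V$, and each gives a deterministic pair $(p^v,b^v)$. Let $Y_v$ be the corresponding variable in Lemma 5. Jensen's inequality gives

$$\mathbb E\max_vY_v\le\frac{jL+2k+\log2}{kb_-}\le\frac{\sqrt\theta L+3}{b_-}\le3b_-.$$

Next, writing $h_i^V=\log(1/(kp_i^V))$,

$$\mathbb E\Gamma_{p^V,b^V}(X)=\mathbb E_\nu\Big[\max\big(b^V_{U_{j+1}},b^V_{U_{j+2}}\big)+h^V_{U_{j+1}}/b^V_{U_{j+1}}\Big].$$

Replacing $\nu$ by $\nu'$ leaves the second term unchanged. By Pinsker's inequality, it changes the first by at most $b_+\sqrt\iota\le3b_-$. Under $\nu'$, the expectation is the average of the expression in (4) at $(p^V,b^V)$. Altogether,

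$$\mathbb EZ_W(s,X)\le\sigma\sqrt k\,\big(\mathbb E\Gamma(p^V)+Cb_-\big).$$

Combine this with (16) and the definition of $\Delta_k$. ∎

### D. The Gaussian lower bound

We use Srinivasan's dependent rounding theorem [10]. If numbers $q_i\in[0,1]$ have an integer sum, there is a random set of exactly that size which contains each fixed set $I$ with probability at most $\prod_{i\in I}q_i$.

**Lemma 7.** *For every competitive $p$, there are a sign $s$ and a random $X\in\mathcal X$, defined jointly with $W$, such that*

$$\mathbb EZ_W(s,X)\ge\sigma\sqrt k\,\Gamma(p)-C\mathcal E\tag{17}$$

*and*

$$\mathbb E\eta(X)\le\eta(p)+\frac{CL}k,\qquad\mathbb E\eta(X)^2\le\eta(p)^2+\frac{CL}k,\qquad\mathbb E\kappa(s,X)\le4\eta(p)+\frac{CL}k.\tag{18}$$

*Proof.* Take $s,y$ from Lemma 1. The variables $g_{ij}=sy_iy_jW_{ij}/\sigma$, for $i<j$, are independent standard Gaussians.

*Step 1: construction of $X$.* Split the support of $p$ into the classes

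$$V_m=\{i:2^{-m-1}<kp_i\le2^{-m}\},\qquad m\ge0,$$

and discard the empty ones. Put

$$w_m=\sum_{i\in V_m}p_i,\qquad k_m=\lfloor kw_m\rfloor,\qquad k'=\sum_mk_m,\qquad d_m=(m+1)\log2.$$

On $V_m$ we have $h_i\le d_m\le h_i+\log2$. Also $kw_m\le N2^{-m}$. Therefore

$$\sum_mw_md_m\le2L,\qquad k-k'\le\sum_m\min(1,N2^{-m})\le CL.\tag{19}$$

Independently in each class, and independently of $W$, apply dependent rounding to the numbers $q_i=2^mk_mp_i/w_m\le2^mkp_i\le1$. This selects $2^mk_m$ elements of $V_m$. Partition them uniformly at random into $k_m$ blocks of size $2^m$. We obtain disjoint blocks $B_1,\dots,B_{k'}$, where $B_r$ belongs to class $m(r)$. Define

$$f(g)=\max_{\mathbf i\in B_1\times\dots\times B_{k'}}\ \sum_{r<r'}g_{i_ri_{r'}}.$$

Let $\Lambda'$ be the set of coordinates of a maximizer, with ties broken uniformly. Complete it arbitrarily to a $k$-set $\Lambda$. Let $X$ equal $y$ on $\Lambda$ and zero elsewhere.

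Given the blocks, the maximizer is uniform on their product, by symmetry. Thus, given the rounded sets, $\Lambda'$ consists of independent uniform $k_m$-subsets of them. It follows that

$$\mathbb P(I\subseteq\Lambda')\le\prod_{i\in I}kp_i\qquad\text{for every set }I.$$

Sum this inequality over frustrated quadruples, over pairs of disjoint frustrated quadruples, and over the pairs in the last assertion of Lemma 1. Tuples in $\Lambda$ that repeat an index or meet $\Lambda\setminus\Lambda'$ form a fraction at most $CL/k$ of all tuples of the relevant length. This proves the three bounds in (18).

*Step 2: duality.* There is a symmetric array $a_{mm'}\ge0$ such that, for every set $T$ of classes,

$$2\sum_{m,m'}w_mw_{m'}a_{mm'}\ge\Gamma(p),\qquad\sum_{m,m'\in T}w_mw_{m'}a_{mm'}^2\le\sum_{m\in T}w_md_m.\tag{20}$$

To see this, maximize the first expression subject to the second family of inequalities. The feasible set is compact and convex, and $a=0$ is strictly feasible for every nonempty $T$. Hence strong duality holds.

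Let $\lambda_T\ge0$ be optimal multipliers, and put $A_{mm'}=\sum_{T\ni m,m'}\lambda_T$. Finiteness of the dual value forces $A_{mm'}>0$, and that value is

$$\sum_{m,m'}\frac{w_mw_{m'}}{A_{mm'}}+\sum_mw_md_mA_{mm}.$$

Since $A_{mm'}\le\min(A_{mm},A_{m'm'})$, this is at least the expression in (4) with $b_i=1/A_{mm}$ on $V_m$. This proves (20).

Put $\gamma=(1+\Gamma(p))^{-2/3}$ and

$$\alpha_{rr'}=\frac{2a_{m(r)m(r')}}{\sqrt{(1+\gamma)k}}.$$

Let $T$ now be a set of blocks, containing $t_mkw_m$ blocks of class $m$, so that $0\le t_m\le1$. Apply (20) to the sets $\{m:t_m>u\}$ and integrate over $0\le u\le1$. Since $t_mt_{m'}\le\min(t_m,t_{m'})$, we get

$$\frac{1+\gamma}2\sum_{r<r'\in T}\alpha_{rr'}^2\le\sum_{r\in T}d_{m(r)}.\tag{21}$$

The number of ordered pairs of distinct blocks in classes $m,m'$ is at most $k^2w_mw_{m'}$. The total shortfall is $k^2-k'(k'-1)\le CkL$. By Cauchy–Schwarz, (19) and (20), the shortfall weighted by $a$ is at most $\sqrt{CkL}\sqrt{2k^2L}\le Ck^2\theta\sqrt L$. Hence

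$$\sum_{r<r'}\alpha_{rr'}\ge\frac{k^{3/2}}{2\sqrt{1+\gamma}}\big(\Gamma(p)-C\theta\sqrt L\big).\tag{22}$$

*Step 3: planting.* Fix the blocks and let $P$ be the law of $g$. Define a second law $Q$ by choosing $\mathbf i$ uniformly and adding $\alpha_{rr'}$ to each $g_{i_ri_{r'}}$. Then $\mathbb E_Qf\ge\sum_{r<r'}\alpha_{rr'}$. With $\mathbf j$ uniform on the product of the blocks,

$$\frac{dQ}{dP}(g)=\mathbb E_{\mathbf j}\exp\sum_{r<r'}\Big(\alpha_{rr'}g_{j_rj_{r'}}-\frac{\alpha_{rr'}^2}2\Big).$$

To estimate $D(Q\|P)$, fix the planted $\mathbf i$ and group the vectors $\mathbf j$ by $T=\{r:j_r=i_r\}$. A given $T$ has probability at most

$$\prod_{r\in T}2^{-m(r)}=2^{|T|}\exp\Big(-\sum_{r\in T}d_{m(r)}\Big).$$

The entry indexed by $(j_r,j_{r'})$ is planted exactly when $r,r'\in T$. By Jensen's inequality, we may average the unplanted entries inside the logarithm, where their factors have mean one. Let $G_{rr'}$ be the standard Gaussian noise on the planted entries. Using (21), we obtain

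$$\begin{aligned}D(Q\|P)&\le\mathbb E\log\sum_T2^{|T|}\exp\Big(\sum_{r<r'\in T}\big(\alpha_{rr'}G_{rr'}+\tfrac12\alpha_{rr'}^2\big)-\sum_{r\in T}d_{m(r)}\Big)\\&\le k\log3+\mathbb E\max_T\sum_{r<r'\in T}\big(\alpha_{rr'}G_{rr'}-\tfrac\gamma2\alpha_{rr'}^2\big)\\&\le k\log3+\frac{k\log2}\gamma\le\frac{2k}\gamma.\end{aligned}$$

The third inequality holds because each of the at most $2^k$ sums has exponential moment one at parameter $\gamma$.

The function $f$ is $(k/\sqrt2)$-Lipschitz. Gaussian concentration gives $\log\mathbb E_Pe^{u(f-\mathbb E_Pf)}\le u^2k^2/4$. The entropy inequality then yields

$$\mathbb E_Qf-\mathbb E_Pf\le\inf_{u>0}\frac{D(Q\|P)+u^2k^2/4}u\le k^{3/2}\sqrt{2/\gamma}.$$

Combining this with (22), the choice of $\gamma$ and Lemma 2, we find

$$\frac{2\sigma}k\,\mathbb E_Pf\ge\sigma\sqrt k\,\Big(\Gamma(p)-C(1+\Gamma(p))^{1/3}-C\theta\sqrt L\Big)\ge\sigma\sqrt k\,\Gamma(p)-C\mathcal E.$$

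Finally, $Z_W(s,X)-2\sigma f/k$ is the contribution of pairs meeting $\Lambda\setminus\Lambda'$. For fixed sets $\Lambda'\subseteq\Lambda$, this contribution is a centered Gaussian of variance at most $C\sigma^2L/k$. There are at most $N^{2k}$ choices of the two sets, so its expected maximal absolute value is at most $C\sigma L\le C\theta\rho$. This proves (17). ∎

### E. Combining the bounds

By (6) and (8), the terms outside the maxima in (11) and (12), other than $k\mu$, have expectation $O(\sqrt\theta\rho)$. By Lemma 4, we may replace $F$ by $W$ inside the maxima at a cost of $O(\theta^{1/3}\rho)$.

For the upper bound, observe that

$$\max\Big\{Z_W-(1-\sqrt\theta)\frac{k\mu}2\eta\Big\}\le(1-\sqrt\theta)\max\Big\{Z_W-\frac{k\mu}2\eta\Big\}+\sqrt\theta\max Z_W.$$

Lemma 6, (7) and $\Delta_k\ge0$ give $\mathbb E\delta_k\le k\mu+\Delta_k+C\mathcal E$.

For the lower bound, evaluate the Gaussian version of the maximum in (12) at the pair from Lemma 7. By (18), Lemma 2 and (6),

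$$k\mu\,\mathbb E\eta(X)\le k\mu\,\eta(p)+C\theta\rho,\qquad k\mu\,\mathbb E\eta(X)^2\le C\theta\rho,\qquad k\mu\,\mathbb E\kappa(s,X)\le C\rho.$$

Together with (17), this gives

$$\mathbb E\delta_k\ge k\mu+\sigma\sqrt k\,\Gamma(p)-\frac{k\mu}2\eta(p)-C\mathcal E$$

for every competitive $p$. Since $\mu\le\mathcal E$, we conclude that

$$\big|\mathbb E\delta_k-(k-1)\mu-\Delta_k\big|\le C\mathcal E.\tag{23}$$

By Talagrand's inequality [11], a convex $1$-Lipschitz function of independent variables in $[-\varepsilon,\varepsilon]$ differs from its mean by more than $C\varepsilon\sqrt t$ with probability at most $2e^{-t}$. The function $\delta_k$ is convex and $\sqrt2$-Lipschitz in $(F_{ij})_{i\le j}$. Theorem 1 follows.

For Corollary 1, take $t=L$ and note that $\varepsilon\sqrt L\le\mu L\le\mathcal E$. Then bound $\Delta_k$ from below by (10) and from above by Lemma 2. ∎

## IV. The Proof of Theorem 2 and an Example

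We have $\widetilde\Phi^T\widetilde\Phi=I+\mu S+F_1+F_2$, where

$$F_1=\tau\sqrt{1-\tau^2}\,(\Phi^T\Xi+\Xi^T\Phi),\qquad F_2=\tau^2(\Xi^T\Xi-I).$$

The hypotheses give $1/(2n)\le\mu_E^2\le1/n$ and $\sigma\le\mu$. Positivity of the Gram matrix on a clique gives $\omega\le1+1/\mu_E$. Gerzon's bound $N\le n(n+1)/2$ then shows that $\omega L\le Cn$.

By Gaussian tail bounds and Bernstein's inequality, all entries of $F_1+F_2$ are at most $C\tau\sqrt{L/n}$ in absolute value, with probability at least $1-1/N$. Also $\mu_E-\mu=\tau^2\mu_E$, and $\widetilde\Phi$ has rank $n$ almost surely. This proves the QEF property.

The net argument with Bernstein's inequality gives $\mathbb ER(F_2)\le C\tau^2\sqrt{kL/n}\le C\tau\rho$. We may therefore discard $F_2$.

For $k$-sparse unit vectors $z,z'$,

$$\operatorname{Cov}(z^TF_1z,\ z'^TF_1z')=2\sigma^2\langle z,z'\rangle\langle\Phi z,\Phi z'\rangle,\qquad\big|\langle\Phi z,\Phi z'\rangle-\langle z,z'\rangle\big|\le k\mu_E\le2.$$

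In particular, all these variances are at most $6\sigma^2$, so $F_1$ satisfies (8). The corresponding covariance for $W$ is $2\sigma^2(\langle z,z'\rangle^2-\sum_iz_i^2z_i'^2)$. Thus the covariances of $Z_{F_1}$ and $Z_W$ differ by at most $2\sigma^2(k\mu_E+1/k)$.

We now use Chatterjee's comparison theorem [12]. If Gaussian vectors $A,B\in\mathbb R^d$ have the same mean and $|\mathbb E(A_i-A_j)^2-\mathbb E(B_i-B_j)^2|\le v$ for all $i,j$, then

$$\big|\mathbb E\max_iA_i-\mathbb E\max_iB_i\big|\le\sqrt{v\log d}.$$

Hence the conclusion of Lemma 4 holds for $F_1$ with error $C(\sqrt{k\mu_E}+\theta)\rho$.

The proof of (23) used the law of $F$ only through (8) and Lemma 4. So (23) holds for $F_1$ with this additional error. Finally, the quantity (1) for $F_1$ is the supremum of a Gaussian process with variances at most $6\sigma^2$. Its own variance is therefore at most $6\sigma^2$, and Theorem 2 follows. ∎

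**Example.** Let $q$ be an odd prime power and let $\chi$ be the quadratic character of $\mathbb F_{q^2}$. On $\mathbb F_{q^2}\cup\{\infty\}$, define the sign pattern $S_{ab}=-\chi(a-b)$ and $S_{a\infty}=-1$. This is the negative of the Paley conference matrix, so $S^2=q^2I$. It defines an ETF with $N=q^2+1=2n$ and $\mu_E=1/q$.

The set $\mathbb F_q\cup\{\infty\}$ is a clique, so $\omega=1+\|S\|=q+1$. The main terms in Corollary 1 coincide. Suppose that $\sigma\asymp1/q$, $k\ge\log^5N$ and $k=o(q)$. Then, with probability tending to one,

$$\delta_k=\frac{k-1}q+(2+o(1))\,\sigma\sqrt{k\log\frac qk}.$$

Both the constant and the logarithm in Remark 1 are therefore optimal.

For the same ETF, take $\tau=1/\log N$ and $k=\lfloor q^a\rfloor$ with $0<a<1$. Theorem 2 gives QEFs in $\mathbb R^n$ with parameter $o(\mu_E)$. Their RIC obeys the same expansion, with first term $(1-\tau^2)(k-1)/q$.

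## V. Conclusion

For $(\mu/\sigma)^2\log N\ll k\le\omega$, the RIC in the random QEF model is $(k-1)\mu+\Delta_k+o(\sigma\sqrt{k\log N})$ for every sign pattern. The correction depends on the noise only through its variance. The resulting bound for ETFs is attained by Paley frames over fields of square order, and the formula extends to Gaussian perturbations of the frame vectors. We do not claim that the error term is optimal. As in [1], sparsity levels beyond the clique size are not covered.
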